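# TOTAL VERSUS STABLE FENCHEL DUALITY FOR COERCIVE CONVEX OPTIMIZATION PROBLEMS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problems $\inf_{x\in X}\{f(x)+g(Ax)-\langle p,x\rangle\}$, $p\in X^*$, where $A$ is a linear operator from a Banach space $X$ into a metrizable locally convex space, $f$ and $g$ are proper convex functions, and $f+g\circ A$ is proper and lower semicontinuous. Total Fenchel duality, which is equivalent to the Moreau–Rockafellar formula, means strong duality for those $p$ at which the infimum is attained. We determine what it implies on the set $\Omega$ of all $p$ for which the objective is coercive. It always implies a zero duality gap on $\Omega$ if and only if $X$ contains no copy of $c_0$. It always implies strong duality on a dense open subset of $\Omega$ if and only if $X$ has the Radon–Nikodým property. It always implies strong duality on all of $\Omega$ if and only if $X$ is reflexive. The main tool is a uniform boundedness principle for subgradients in spaces without copies of $c_0$.

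**Key words.** total and stable Fenchel duality, zero duality gap, Moreau–Rockafellar formula, copies of $c_0$, Radon–Nikodým property

**AMS subject classifications.** Primary, 49N15, 90C25; Secondary, 46B20, 46B22, 90C46

## 1. Introduction

Let $X$ be a real Banach space and $Y$ a real metrizable locally convex space. Given proper convex functions $f:X\to\mathbb R\cup\{+\infty\}$ and $g:Y\to\mathbb R\cup\{+\infty\}$ and a linear, possibly discontinuous, operator $A:X\to Y$, put $h:=f+g\circ A$. We suppose that $h$ is proper and lower semicontinuous (lsc). Each $p\in X^*$ defines a primal problem

$$(P_p)\qquad \inf_{x\in X}\{f(x)+g(Ax)-\langle p,x\rangle\}\tag{1.1}$$

and a Fenchel dual problem

$$(D_p)\qquad \sup_{y^*\in Y_A^*}\{-f^*(p-A^*y^*)-g^*(y^*)\}.\tag{1.2}$$

Here $Y_A^*$ consists of those $y^*\in Y^*$ for which $A^*y^*:=y^*\circ A$ is continuous. The optimal values satisfy $v(D_p)\le v(P_p)$. *Strong duality* holds at $p$ if they are equal and $(D_p)$ has a solution.

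Two global properties of this family have been studied extensively. *Stable duality* is strong duality at every $p$. For lsc functions and continuous operators it amounts to a closedness condition on the epigraphs of $f^*$ and $g^*$; see [5, 9]. *Total duality* requires strong duality only at those $p$ for which $(P_p)$ has a solution; see [4] for its Lagrangian form. Li, Fang, López, and López [16] characterized both properties for arbitrary convex functions and linear operators. They showed that stable duality is equivalent to their epigraph condition $(CC)_A$, and that total duality is equivalent to the Moreau–Rockafellar formula

$$\partial(f+g\circ A)(x)=\partial f(x)+A^*\partial g(Ax)\quad\text{for all }x\in\operatorname{dom}h.\tag{1.3}$$

Their question on the relation between $(CC)_A$ and quasi-interiority conditions was settled by Boţ and Csetnek [3].

Stable duality obviously implies total duality. The reverse direction asks whether the existence of multipliers at minimizers says anything about problems which have no minimizer. For sums of lsc sublinear functions the two properties coincide [8]. Beyond that case, the characterizations of a zero duality gap in [2] use $\varepsilon$-subdifferentials, and the sum rules in [10] are linked to conjugation formulas that involve a closure. To our knowledge, it has not been determined in which spaces the exact formula (1.3) alone excludes a gap.

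In this paper we answer this question for coercive problems. Let $\Omega$ be the set of those $p$ for which $h-p$ has bounded sublevel sets. Thus $\Omega=X^*$ if the feasible set $\operatorname{dom}h$ is bounded. Outside $\Omega$, total duality allows an infinite gap already in $\mathbb R^2$ (Example 6.1). On $\Omega$, three degrees of duality correspond exactly to three classical properties of the space.

| For every triple $(f,g,A)$ on $X$, total duality implies | if and only if | Theorem |
|---|---|---|
| $v(P_p)=v(D_p)$ for all $p\in\Omega$ | $X$ contains no copy of $c_0$ | 4.2 |
| strong duality on a dense open subset of $\Omega$ | $X$ has the Radon–Nikodým property | 5.2 |
| strong duality at all $p\in\Omega$ | $X$ is reflexive | 6.1 |

The first line is the main result. It applies to $L^1$, to spaces of measures, and to all other weakly sequentially complete Banach spaces. In such spaces the primal problem may be solvable only for a meager set of $p$, so neither compactness nor a direct category argument is available. We use instead a covering theorem for the range of a subdifferential (Theorem 3.3). Its closest predecessor is a theorem of Fonf [13] on the functionals supporting a unit ball. Duality theory requires a version for domains with empty interior, and this needs a different proof.

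## 2. Notations and preliminary results

We follow [18] for the basic notions of convex analysis. The indicator and support functions of a set $Z$ are $\delta_Z$ and $\sigma_Z$. Topological terms in $X^*$ refer to the norm unless the weak\* topology is named, and $B(p,r)$ is the closed ball with center $p$ and radius $r$. A *copy of $c_0$* is a closed subspace isomorphic to $c_0$.

Let $h$ be proper, lsc, and convex on $X$. We write $R(\partial h):=\bigcup_{x\in X}\partial h(x)$. This is the set of those $p$ for which $h-p$ attains its infimum. For $q\in\operatorname{dom}h^*$ put

$$h_q(x):=h(x)+h^*(q)-\langle q,x\rangle .$$

Then $\inf h_q=0$, and $h_q(x)=0$ exactly when $q\in\partial h(x)$. The graph of $\partial h$ is closed for the product of the norm topologies. We shall use two classical theorems.

**(BR)** (Brøndsted and Rockafellar [7].) If $\varepsilon>0$ and $q$ is an $\varepsilon^2$-subgradient of $h$ at $z$, then there are $x'\in X$ and $q'\in\partial h(x')$ with $\|x'-z\|\le\varepsilon$ and $\|q'-q\|\le\varepsilon$. In particular, $R(\partial h)$ is dense in $\operatorname{dom}h^*$.

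**(BP)** (Bessaga and Pełczyński [1].) Suppose that $X$ contains no copy of $c_0$. If the sums $\sum_{i\in I}d_i$, with $I\subset\mathbb N$ finite, form a bounded set, then $\sum d_i$ converges unconditionally. Equivalently,

$$\tau_n:=\sup\Big\{\Big\|\sum_{i\in I}d_i\Big\|:\ I\subset\{n+1,n+2,\dots\}\text{ finite}\Big\}\longrightarrow0.\tag{2.1}$$

The following facts about coercivity are standard.

**Lemma 2.1.** *The set $\Omega$ is the interior of $\operatorname{dom}h^*$, and $h^*$ is continuous on it. If $|h^*|\le M$ on $B(q,r)$, then*

$$h_q(z)\ge r\|z\|-2M\quad\text{for all }z\in X.\tag{2.2}$$

*Proof.* For $\|u\|\le r$ we have $h(z)\ge\langle q+u,z\rangle-M$, which gives (2.2). An lsc convex function on a Banach space is continuous on the interior of its domain. Hence (2.2) shows that $\operatorname{int}\operatorname{dom}h^*\subset\Omega$.

Conversely, let $p\in\Omega$. Convexity and the existence of a continuous affine minorant of $h$ give $h-p\ge c\|\cdot\|-b$ for some $c>0$ and $b\in\mathbb R$. Thus $h^*\le b$ on $B(p,c)$. □

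**Definition 2.2.** A triple $(f,g,A)$ is *admissible on $X$* if it satisfies the assumptions of the first paragraph of section 1, for some metrizable locally convex space $Y$. It has *total duality* if strong duality holds at every $p\in R(\partial h)$.

By [16, Theorem 5.2], total duality is equivalent to (1.3). The functions $f$ and $g$ themselves need not be lsc. We have $v(P_p)=-h^*(p)$, and we put $\varphi(p):=-v(D_p)$. Then $\varphi$ is convex and $\varphi\ge h^*>-\infty$.

**Lemma 2.3.** *For every admissible triple there are weak\* lsc convex functions $\varphi_1\ge\varphi_2\ge\cdots$ on $X^*$ with $\inf_n\varphi_n=\varphi$ and with the following property: strong duality holds at $p\in\operatorname{dom}h^*$ if and only if $\varphi_n(p)=h^*(p)$ for some $n$.*

*Proof.* Let $(V_n)$ be a decreasing base of absolutely convex neighborhoods of $0$ in $Y$. The graph

$$G:=\{(y^*,x^*)\in Y^*\times X^*:\ \langle x^*,x\rangle=\langle y^*,Ax\rangle\text{ for all }x\in X\}$$

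of $A^*$ is closed for the product of the weak\* topologies. Hence $G$ is the increasing union of the nonempty compact convex sets $G_n:=G\cap(V_n^\circ\times B(0,n))$. Define

$$\varphi_n(p):=\min\{f^*(p-x^*)+g^*(y^*):\ (y^*,x^*)\in G_n\}.$$

The expression in braces is jointly convex and jointly weak\* lsc. By compactness, the minimum is attained and is weak\* lsc in $p$. The remaining assertions follow from $G=\bigcup_nG_n$. □

All our counterexamples have one scalar constraint, and we describe their common form here. Let $H$ be a proper closed subspace of $X$. Choose $a\in X^*$ and $e\in X$ with $a|_H=0$ and $\langle a,e\rangle=1$. Let $F$ be an lsc convex function on $H\times\mathbb R$, with values in $\mathbb R\cup\{+\infty\}$, such that $F(\cdot,0)$ is proper. Put $f(z+te):=F(z,t)$ on $H\oplus\mathbb Re$ and $f:=+\infty$ elsewhere. Take $Y:=\mathbb R$, $A:=a$, and $g:=\delta_{\{0\}}$.

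We call this admissible triple the *scalar triple defined by $F$*. With $q:=p|_H$ and the change of variable $\mu:=y^*-\langle p,e\rangle$, problems (1.1) and (1.2) become

$$\inf_{z\in H}\{F(z,0)-\langle q,z\rangle\}\qquad\text{and}\qquad\sup_{\mu\in\mathbb R}\ \inf_{z,t}\{F(z,t)-\langle q,z\rangle+\mu t\}.\tag{2.3}$$

The restriction map $X^*\to H^*$ is continuous and open, so inverse images of meager sets are meager. The choice $Y=X$, $A=\mathrm{id}_X$, $g=\delta_{\ker a}$ leads to the same pair (2.3). Therefore each counterexample also applies to the sum of two lsc functions.

## 3. A covering theorem for subgradients

In this section $h$ is any proper lsc convex function on the Banach space $X$. We need two lemmas. The first provides a direction in which finitely many given points of a thin convex set are all almost maximal.

**Lemma 3.1.** *Let $K\subset X^*$ be weak\* closed and convex, with empty interior. Let $q_1,\dots,q_m\in K$ and $\varepsilon>0$. Then there is $d\in X$ with $\|d\|=1$ such that $\langle k-q_i,d\rangle\le\varepsilon$ for all $k\in K$ and all $i$.*

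*Proof.* Let $\bar q$ be the mean of the $q_i$. Choose $p\notin K$ with $\|p-\bar q\|\le\varepsilon/m$. Weak\* separation gives a unit vector $d\in X$ with

$$\sigma_K(d)<\langle p,d\rangle\le\langle\bar q,d\rangle+\varepsilon/m .$$

The numbers $\sigma_K(d)-\langle q_i,d\rangle$ are nonnegative, and their sum is at most $\varepsilon$. □

For $q\in\operatorname{dom}h^*$ and $r>0$ define

$$\Delta_{q,r}(y):=\inf_{z\in X}\{r^{-1}h_q(z)+\|y-z\|\}.$$

This function is finite, convex, and 1-Lipschitz, and $0\le\Delta_{q,r}\le r^{-1}h_q$. The second lemma shows that if it grows along a direction of the above kind, then there is a subgradient outside $K$ nearby.

**Lemma 3.2.** *Let $q\in\partial h(x)$, $r>0$, $K\subset X^*$, and $y\in X$. Suppose that*

$$\langle k-q,y-x\rangle\le r^2\quad\text{for all }k\in K,\qquad 2r\le\Delta_{q,r}(y)\le4r .$$

*Then there are $x'\in X$ and $q'\in\partial h(x')\setminus K$ with $\|x'-y\|\le5r$ and $\|q'-q\|\le2r$.*

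*Proof.* Write $\Delta:=\Delta_{q,r}$ and take $u\in\partial\Delta(y)$. Then $\|u\|\le1$. Since $\Delta(x)=0$, we also have $\langle u,y-x\rangle\ge2r$.

Given $\varepsilon>0$, choose $z$ with $r^{-1}h_q(z)+\|y-z\|\le\Delta(y)+\varepsilon^2/r$. For every $w\in X$,

$$r^{-1}h_q(w)\ \ge\ \Delta(y)+\langle u,w-y\rangle\ \ge\ r^{-1}h_q(z)+\langle u,w-z\rangle-\varepsilon^2/r .$$

Thus $q+ru$ is an $\varepsilon^2$-subgradient of $h$ at $z$. By (BR) there are $x'$ and $q'\in\partial h(x')$ with $\|x'-z\|\le\varepsilon$ and $\|q'-q-ru\|\le\varepsilon$. Consequently,

$$\|x'-y\|\le4r+\varepsilon^2/r+\varepsilon,\qquad\|q'-q\|\le r+\varepsilon,\qquad\langle q'-q,y-x\rangle\ge2r^2-\varepsilon\|y-x\|.$$

For small $\varepsilon$ these inequalities give the required estimates and show that $q'\notin K$. □

**Theorem 3.3.** *Suppose that $X$ contains no copy of $c_0$. Let $h$ be proper, lsc, and convex, and let $W$ be a nonempty open subset of $X^*$ contained in $\operatorname{dom}h^*$. Let $K_1\subset K_2\subset\cdots$ be weak\* closed convex sets such that*

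$$W\cap R(\partial h)\subset\bigcup_{n}K_n.\tag{3.1}$$

*Then some $K_n$ has nonempty interior.*

*Proof.* Suppose that every $K_n$ has empty interior. We shall construct a convergent sequence in the graph of $\partial h$ whose limit violates (3.1). To do so, we move finitely many points along common directions $d_n$ given by Lemma 3.1, and use Lemma 3.2 to return them to the graph when necessary.

By (BR) and Lemma 2.1, we can choose $x_0$, $q_0\in\partial h(x_0)$, $r_0>0$, and $M$ such that

$$B(q_0,5r_0)\subset W\qquad\text{and}\qquad|h^*|\le M\ \text{ on }B(q_0,5r_0).$$

*Step 1. The objects to be constructed.* We build, in stages $n=0,1,\dots$, a rooted tree whose vertices are called *anchors*. Finitely many anchors are created at each stage. An anchor $\lambda$ carries a point $x_\lambda$, a subgradient $q_\lambda\in\partial h(x_\lambda)$, and a radius $r_\lambda>0$. Distinct anchors may carry the same data. We denote by $j(\lambda)$ the depth of $\lambda$ in the tree and by $n(\lambda)\ge j(\lambda)$ the stage at which it is created. We put $\Delta_\lambda:=\Delta_{q_\lambda,r_\lambda}$.

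The root carries $(x_0,q_0,r_0)$, has depth $0$, and is created at stage $0$. Every child $\nu$ of an anchor $\lambda$ will satisfy

$$\|q_\nu-q_\lambda\|\le2r_\lambda,\qquad r_\nu\le r_\lambda/2,\qquad B(q_\nu,4r_\nu)\cap K_{j(\nu)}=\emptyset.\tag{3.2}$$

It follows that the subgradients carried by all descendants of $\lambda$ lie in $B(q_\lambda,4r_\lambda)$. In particular, every $q_\lambda$ lies in $B(q_0,4r_0)\subset W$, and so, by (3.1), in some $K_N$.

At each stage $n\ge1$ we also choose a vector $d_n$. At the end of stage $n$, every word $s\in\{0,1\}^n$ will have a point $y_s$ and an anchor $\lambda=\lambda(s)$ such that

$$y_s=x_\lambda+\sum_{n(\lambda)<i\le n}s_id_i,\qquad\Delta_\lambda(y_s)<3r_\lambda.\tag{3.3}$$

At stage $0$, the empty word has the point $x_0$ and the root as its anchor.

*Step 2. Stage $n\ge1$.* Let $\Lambda$ be the finite set of anchors created so far, and put $\rho_n:=\min_{\lambda\in\Lambda}r_\lambda$. Choose $N\ge n$ such that $q_\lambda\in K_N$ for all $\lambda\in\Lambda$. Lemma 3.1, applied to $K_N\supset K_n$, gives $d_n$ with

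$$\|d_n\|=\rho_n,\qquad\langle k-q_\lambda,d_n\rangle\le2^{-n}\rho_n^2\quad\text{for all }k\in K_n,\ \lambda\in\Lambda.\tag{3.4}$$

Let $s\in\{0,1\}^n$, and let $s'$ consist of its first $n-1$ letters. We say that $s$ *inherits* the anchor $\lambda:=\lambda(s')$, and we put $z_s:=y_{s'}+s_nd_n$. By (3.3) and (3.4),

$$\Delta_\lambda(z_s)<4r_\lambda,\qquad\langle k-q_\lambda,z_s-x_\lambda\rangle\le r_\lambda^2\quad\text{for all }k\in K_{j(\lambda)+1}.\tag{3.5}$$

For the second inequality, note that every $i>n(\lambda)$ satisfies $K_{j(\lambda)+1}\subset K_i$ and $\rho_i\le r_\lambda$.

Call $\lambda$ *critical at stage $n$* if $\Delta_\lambda(z_s)\ge3r_\lambda$ for at least one $s\in\{0,1\}^n$ that inherits $\lambda$. Now treat each word $s$, with inherited anchor $\lambda$, as follows.

(a) If $\lambda$ is critical and $\Delta_\lambda(z_s)\ge2r_\lambda$, apply Lemma 3.2 with $y=z_s$ and $K=K_{j(\lambda)+1}$. This is allowed by (3.5). The resulting pair $(x_\nu,q_\nu)$ defines a new child $\nu$ of $\lambda$. Since $K_{j(\lambda)+1}$ is closed, $r_\nu$ can be chosen so that (3.2) holds. Put $y_s:=x_\nu$ and $\lambda(s):=\nu$. We then have

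$$\Big\|x_\nu-x_\lambda-\sum_{n(\lambda)<i\le n(\nu)}s_id_i\Big\|\le5r_\lambda.\tag{3.6}$$

(b) Otherwise put $y_s:=z_s$ and $\lambda(s):=\lambda$.

In both cases (3.3) holds. The use of two different thresholds gives, in addition,

$$\lambda\text{ critical at stage }n,\quad s\in\{0,1\}^n,\quad\lambda(s)=\lambda\quad\Longrightarrow\quad\Delta_\lambda(y_s)<2r_\lambda.\tag{3.7}$$

*Step 3. The series $\sum d_n$ converges unconditionally.* Let $s$ be any word and $\lambda=\lambda(s)$. By (3.3) there is $z$ with $\|y_s-z\|<3r_0$ and $h_{q_\lambda}(z)<3r_0^2$. Since $B(q_\lambda,r_0)\subset B(q_0,5r_0)$, inequality (2.2) yields

$$\|y_s\|\le6r_0+2M/r_0 .$$

The anchors of the initial segments of $s$ form a path from the root. Adding (3.6) along this path and using (3.2) and (3.3), we obtain

$$\Big\|y_s-x_0-\sum_is_id_i\Big\|\le10r_0 .$$

Hence all finite subsums of $\sum d_n$ lie in one bounded set, and (BP) gives (2.1). In particular, $\rho_n=\|d_n\|\to0$, so there are infinitely many anchors.

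*Step 4. Every anchor has finitely many children.* Suppose that $\lambda$ is critical at stages $m<n$, so that $n(\lambda)<m$. Choose $s\in\{0,1\}^n$ inheriting $\lambda$ with $\Delta_\lambda(z_s)\ge3r_\lambda$. Let $\bar s$ be its initial segment of length $m$.

After its creation, an anchor is passed on only by rule (b). Therefore $\lambda(\bar s)=\lambda$ and $z_s-y_{\bar s}=\sum_{m<i\le n}s_id_i$. By (3.7),

$$3r_\lambda\le\Delta_\lambda(z_s)\le\Delta_\lambda(y_{\bar s})+\tau_m<2r_\lambda+\tau_m .$$

Thus $\tau_m>r_\lambda$. Since $\tau_m\to0$, the anchor $\lambda$ is critical at only finitely many stages. It acquires children only at those stages, and finitely many at each.

*Step 5. Conclusion.* The tree is infinite and finitely branching. By König's lemma it has an infinite branch $\lambda_0,\lambda_1,\dots$, with $j(\lambda_j)=j$. The index intervals appearing in (3.6) along this branch are disjoint. Hence, for $l>j$,

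$$\|x_{\lambda_l}-x_{\lambda_j}\|\le\tau_{n(\lambda_j)}+10r_{\lambda_j},\qquad\|q_{\lambda_l}-q_{\lambda_j}\|\le4r_{\lambda_j}.$$

Both bounds tend to $0$ as $j\to\infty$. So $(x_{\lambda_j},q_{\lambda_j})$ converges to a point $(x,q)$ of the graph of $\partial h$, and $q\in B(q_{\lambda_j},4r_{\lambda_j})$ for every $j$. The case $j=0$ gives $q\in W$. For $j\ge1$, (3.2) gives $q\notin K_j$. This contradicts (3.1). □

**Corollary 3.4.** *For a Banach space $X$ the following are equivalent:*

(i) *$X$ contains no copy of $c_0$.*

(ii) *For every nonempty closed bounded convex set $S\subset X$, a sequence $(x_n)$ in $X$ is bounded whenever $\sup_n\langle q,x_n\rangle<+\infty$ for each $q\in X^*$ that attains its supremum on $S$.*

*Proof.* (i) ⇒ (ii) Apply Theorem 3.3 to $h=\delta_S$, $W=X^*$, and $K_m=\{q:\sup_n\langle q,x_n\rangle\le m\}$. The convex set $\bigcup_mK_m$ has nonempty interior and is dense by (BR). It is therefore all of $X^*$, and the Banach–Steinhaus theorem applies.

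(ii) ⇒ (i) Suppose that $c_0$ is embedded in $X$. Let $S$ be its usual unit ball and $(e_n)$ its usual basis. A functional that attains its supremum on $S$ vanishes at all but finitely many $e_n$. So $x_n=ne_n$ violates (ii). □

*Remark 3.1.* Fonf [13] proved that, when $X$ contains no copy of $c_0$, a subset of the dual unit ball on which every vector attains its norm is not the union of an increasing sequence of nonnorming sets. See also Elton [12]. This gives Theorem 3.3 when $h$ is the indicator of the unit ball, $W=X^*$, and the $K_n$ are symmetric. That case does not help with duality: if $f$ and $g$ are lsc and $\operatorname{dom}(f+g)$ has an interior point, stable duality is classical. The idea of applying (BP) to a branching family of sums is also known from the compact variational principle [11, Chapter V]. The moving anchors and the argument of Steps 4 and 5 are what allow the domain to have empty interior.

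## 4. Stable zero duality gap

We first prove a local statement, in which no dual solutions are assumed to exist.

**Theorem 4.1.** *Suppose that $X$ contains no copy of $c_0$. Let $(f,g,A)$ be admissible on $X$, and let $W\subset\Omega$ be nonempty and open. If $v(P_p)=v(D_p)$ for every $p\in W$ for which $(P_p)$ has a solution, then $v(P_p)=v(D_p)$ for every $p\in W$.*

*Proof.* Take the functions $\varphi_n$ of Lemma 2.3, and put $K_n:=\{p:\varphi_n(p)\le n\}$. These sets are weak\* closed, convex, and increasing, and their union is $\operatorname{dom}\varphi$. By assumption $\varphi=h^*$ on $W\cap R(\partial h)$, so (3.1) holds.

By Theorem 3.3, the convex function $\varphi$ is bounded above on some ball. Hence it is continuous on the nonempty set $\operatorname{int}\operatorname{dom}\varphi$. By (BR), $W\cap R(\partial h)$ is dense in $W$. Therefore

$$W\subset\operatorname{int}\operatorname{cl}\operatorname{dom}\varphi=\operatorname{int}\operatorname{dom}\varphi,$$

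where the equality holds because $\operatorname{dom}\varphi$ is convex with nonempty interior. The functions $\varphi$ and $h^*$ are thus continuous on $W$ and agree on a dense subset. So they agree on $W$. □

**Theorem 4.2.** *For a Banach space $X$ the following are equivalent:*

(i) *$X$ contains no copy of $c_0$.*

(ii) *Every admissible triple on $X$ with total duality satisfies $v(P_p)=v(D_p)$ for all $p\in\Omega$.*

*If* (i) *fails, there is a scalar triple with total duality and bounded feasible set for which $v(D_p)=-\infty<v(P_p)$ for all $p$ outside a meager subset of $X^*$.*

*Proof.* Theorem 4.1 gives (i) ⇒ (ii), so it remains to prove the last assertion. If (i) fails, $X$ has a proper closed subspace $H$ isomorphic to $c_0$. Identify $H$ with $c_0$, and take the scalar triple defined by $F=\delta_C$, where

$$C:=\{(z,t)\in c_0\times\mathbb R:\ t\ge0,\ |z_n|\le1+nt\ \text{ for all }n\}.$$

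The feasible set is the unit ball of $c_0$. For $q\in\ell_1$, the primal value in (2.3) is $-\|q\|_1$, and it is attained exactly when $q$ has finite support.

Put $w(q):=\sum_nn|q_n|$. For $t>0$,

$$\sup\{\langle q,z\rangle:\ (z,t)\in C\}=\|q\|_1+t\,w(q).$$

If $w(q)<+\infty$, then $\mu=w(q)$ solves the dual problem and there is no gap. In particular, total duality holds. If $w(q)=+\infty$, the dual value is $-\infty$. Finally, the sets $\{w\le m\}$ are compact in $\ell_1$, so their union is meager. □

Taking indicator functions and $A=\mathrm{id}_X$, we obtain a geometric form of the result.

**Corollary 4.3.** *A Banach space $X$ contains no copy of $c_0$ if and only if the following holds. Whenever closed convex sets $C,D\subset X$ have a nonempty bounded intersection and their normal cones satisfy $N_{C\cap D}(x)=N_C(x)+N_D(x)$ for all $x\in C\cap D$, one has*

$$\sigma_{C\cap D}(p)=\inf_{u\in X^*}\{\sigma_C(p-u)+\sigma_D(u)\}\quad\text{for all }p\in X^*.$$

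*Remark 4.1.* (a) If $f$ is lsc and $\operatorname{dom}f$ itself is bounded, then $f^*$ is Lipschitz. In that case $\varphi$ is bounded above on a ball as soon as it is finite somewhere, and Theorem 4.1 holds in every Banach space. Theorem 3.3 is needed when coercivity comes from the interaction of $f$, $g$, and $A$.

(b) The triple enters the proof only through Lemma 2.3. Let $\Phi$ be any proper convex perturbation function on $X\times Y$ such that $h=\Phi(\cdot,0)$ is proper and lsc, and consider the dual problems $\sup_{y^*}\{-\Phi^*(p,y^*)\}$. The lemma then holds with $\varphi_n(p)=\min_{y^*\in V_n^\circ}\Phi^*(p,y^*)$. So Theorem 4.1, and the implications (i) ⇒ (ii) in Theorems 4.2, 5.2, and 6.1, also apply to Lagrange duality with a metrizable constraint space.

## 5. Generic strong Fenchel duality

We now ask when total duality produces dual solutions for most perturbations. A *slice* of a nonempty bounded set $S$ is a set

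$$\{z\in S:\ \langle q,z\rangle>\sigma_S(q)-\alpha\},$$

where $q$ is a continuous linear functional and $\alpha>0$. A Banach space has the *Radon–Nikodým property* (RNP) if and only if each of its nonempty closed bounded convex subsets has slices of arbitrarily small diameter. The RNP is determined by separable closed subspaces and is preserved by finite products; see [6].

We shall use Stegall's principle [17]. If $X$ has the RNP, $Z\subset X$ is nonempty, closed, bounded, and convex, and $\psi:Z\to\mathbb R$ is lsc and bounded below, then $\psi-p$ attains its minimum on $Z$ for all $p$ in a dense $G_\delta$ subset of $X^*$.

The next lemma is a form of an observation of Huff and Morris [14]. We include a proof.

**Lemma 5.1.** *Let $S_0$ be a nonempty closed convex subset of the unit ball of a Banach space $H$, and let $\eta>0$. Suppose that all slices of $S_0$ have diameter greater than $11\eta$. Then, for every finite-dimensional subspace $E$, every slice of $S_0$ contains a point $z$ with $\operatorname{dist}(z,E)>4\eta$.*

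*Proof.* Suppose that the slice determined by $p$ and $\alpha$ contains no such point. Then it is covered by finitely many closed balls $B_i$ that meet $S_0$, with centers $z_i$ and radius $5\eta$. For $\|q-p\|<\alpha/3$ we have $\sigma_{S_0}(q)=\max_i\sigma_{S_0\cap B_i}(q)$. Hence one of the finitely many closed sets $\{\sigma_{S_0}=\sigma_{S_0\cap B_i}\}$ contains a ball $B(q,r)$.

Let $z\in S_0$ satisfy $\langle q,z\rangle>\sigma_{S_0}(q)-r\eta/2$. For $\|u\|\le1$,

$$\sigma_{S_0}(q)-r\eta/2+r\langle u,z\rangle\ <\ \sigma_{S_0\cap B_i}(q+ru)\ \le\ \sigma_{S_0}(q)+r\langle u,z_i\rangle+5r\eta .$$

Thus $\|z-z_i\|\le11\eta/2$. We have found a slice of diameter at most $11\eta$, a contradiction. □

**Theorem 5.2.** *For a Banach space $X$ the following are equivalent:*

(i) *$X$ has the RNP.*

(ii) *For every admissible triple on $X$ with total duality, strong duality holds on a dense open subset of $\Omega$.*

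*If* (i) *fails, there is a scalar triple with total duality, in which $f$ is the indicator of a bounded set, such that $v(P_p)=v(D_p)$ for all $p$ but $(D_p)$ has a solution only for a meager set of $p$.*

*Proof.* (i) ⇒ (ii) By Lemmas 2.1 and 2.3, the sets $Q_n:=\{p\in\Omega:\varphi_n(p)\le h^*(p)\}$ are closed in $\Omega$, and strong duality holds on each of them. We show that $\bigcup_n\operatorname{int}Q_n$ is dense in $\Omega$.

Let $p_0\in\Omega$, and take an arbitrarily small $r>0$ such that $|h^*|\le M$ on $B(p_0,2r)$ for some $M$. By (2.2), the nonempty closed convex set $Z:=\{h_{p_0}\le4M+2\}$ is bounded. The function $h$ is finite and bounded below on it.

If $p\in B(p_0,r)$ and $h_p(z)\le1$, then (2.2) gives $r\|z\|\le2M+1$. Hence $h_{p_0}(z)\le1+2M+r\|z\|\le4M+2$, that is, $z\in Z$. So $h-p$ has the same infimum on $Z$ as on $X$.

By Stegall's principle, $R(\partial h)$ contains a residual subset of $\operatorname{int}B(p_0,r)$. By total duality, this subset is covered by the $Q_n$. Baire's theorem shows that some $Q_n$ has an interior point in $B(p_0,r)$.

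It remains to prove the last assertion, which gives (ii) ⇒ (i).

*Step 1. The feasible set.* If $X$ lacks the RNP, so does some separable proper closed subspace $H$. Choose $S_0\subset H$ and $\eta$ as in Lemma 5.1. Let $E_1\subset E_2\subset\cdots$ be finite-dimensional subspaces with dense union in $H$ and $E_1\cap S_0\ne\emptyset$. For $n\ge1$ put

$$S_n:=\{z\in S_0:\operatorname{dist}(z,E_n)\le3\eta\},\qquad\gamma_n:=\sigma_{S_0}-\sigma_{S_n}.$$

The functions $\gamma_n$ are continuous, decrease with $n$, and satisfy $0\le\gamma_n(q)\le2\|q\|$. Define

$$S:=\operatorname{cl}\Big\{z_0+\eta\sum_{n\ge1}2^{-n}z_n:\ z_n\in S_n\text{ for all }n\ge0\Big\}.$$

Let $T_n$ be defined in the same way, with the single set $S_n$ replaced by $S_0$. Then $\sigma_{T_n}=\sigma_S+\eta2^{-n}\gamma_n$.

*Step 2. The dual problem.* Let $C$ be the closed convex hull of

$$(S\times\{0\})\cup\bigcup_{n\ge1}(T_n\times\{4^{-n}\}).$$

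This set is bounded. Take the scalar triple defined by $F=\delta_C$. The dual objective in (2.3) is $-\sigma_C(q,-\mu)$, and

$$\sigma_C(q,-\mu)=\sigma_S(q)+\sup_{n\ge1}\big[\eta2^{-n}\gamma_n(q)-\mu4^{-n}\big]^+.\tag{5.1}$$

Since $\gamma_n(q)\le2\|q\|$, the last term tends to $0$ as $\mu\to+\infty$. It follows that $(z,0)\in C$ if and only if $z\in S$, and that both values in (2.3) equal $-\sigma_S(q)$. By (5.1), the dual problem has a solution exactly when $q$ belongs to one of the closed sets

$$N_m:=\{q\in H^*:\ \gamma_n(q)\le m2^{-n}\text{ for all }n\},\qquad m\in\mathbb N.$$

*Step 3. Total duality holds.* Suppose that $q$ attains its supremum on $S$ at $x$. Write $x=\lim_l(b_l+w_l)$, with $b_l\in S_0$ and $w_l\in\eta\sum_n2^{-n}S_n$. Then $\|w_l\|\le\eta$. Since $\sigma_S=\sigma_{S_0}+\eta\sum_n2^{-n}\sigma_{S_n}$, we also have $\langle q,b_l\rangle\to\sigma_{S_0}(q)$.

For all large $n$, $\operatorname{dist}(x,E_n)<\eta$. For each such $n$, the points $b_l$ eventually lie in $S_n$, so $\gamma_n(q)=0$. Hence $q\in N_m$ for some $m$.

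*Step 4. Each $N_m$ is nowhere dense.* Let $q\in H^*$, $\varepsilon>0$, and $n\ge1$. By Lemma 5.1 there is $z\in S_0$ with

$$\langle q,z\rangle>\sigma_{S_0}(q)-\varepsilon\eta/2,\qquad\operatorname{dist}(z,E_n)>4\eta .$$

Choose $u\in H^*$ of norm one that vanishes on $E_n$ and satisfies $\langle u,z\rangle>4\eta$. Then

$$\sigma_{S_0}(q+\varepsilon u)\ge\sigma_{S_0}(q)+\tfrac72\varepsilon\eta,\qquad\sigma_{S_n}(q+\varepsilon u)\le\sigma_{S_0}(q)+3\varepsilon\eta .$$

So $\gamma_n(q+\varepsilon u)\ge\varepsilon\eta/2$. If $n$ is chosen with $m2^{-n}<\varepsilon\eta/2$, then $q+\varepsilon u\notin N_m$. Thus $\bigcup_mN_m$ is meager. □

*Remark 5.1.* The perturbation in Step 4 comes from the theorem of Bourgain and Stegall that the support functionals of a separable nondentable closed bounded convex set form a meager set; see [6, section 3.5]. That theorem concerns primal attainment. The sets $S$ and $T_n$ serve to make dual attainment meager while preserving it at every support functional.

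## 6. Stable Fenchel duality

The last characterization is the simplest. Its positive half is the usual weak compactness argument. For the other half we use James's theorem [15]: on every nonreflexive Banach space, some continuous linear functional does not attain its norm.

**Theorem 6.1.** *For a Banach space $X$ the following are equivalent:*

(i) *$X$ is reflexive.*

(ii) *For every admissible triple on $X$ with total duality, strong duality holds at all $p\in\Omega$.*

(iii) *Total duality and stable duality are equivalent for admissible triples on $X$ with bounded feasible set.*

*Proof.* (i) ⇒ (ii) For $p\in\Omega$, the sublevel sets of $h-p$ are weakly compact, so $(P_p)$ has a solution.

(ii) ⇒ (iii) If the feasible set is bounded, then $\Omega=X^*$.

(iii) ⇒ (i) Suppose that $X$ is not reflexive, and let $H$ be a closed hyperplane through $0$. Then $H$ is not reflexive. Choose $\ell\in H^*$ of norm one that does not attain its norm, and put $\alpha(z):=1-\langle\ell,z\rangle$. On the unit ball $B_H$, the function $\alpha$ is positive and has infimum $0$. Define

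$$F(z,t):=\sup_{s>0}\Big\{2s\alpha(z)-s^2-\frac ts\Big\}\quad\text{for }(z,t)\in B_H\times[0,1],$$

and $F:=+\infty$ elsewhere. This function is lsc and convex, and $F(z,0)=\alpha(z)^2$ on $B_H$. Consider the scalar triple that it defines.

Suppose that $z_0$ minimizes $\alpha^2-q$ on $B_H$, with value $v$, and put $s:=\alpha(z_0)>0$. By the first-order optimality condition, $z_0$ also minimizes $2s\alpha-s^2-q$ on $B_H$, with the same value. Therefore

$$F(z,t)-\langle q,z\rangle+t/s\ge v\quad\text{for all }(z,t).$$

So $\mu=1/s$ solves the dual problem with no gap, and total duality holds.

For $q=0$ the primal value is $0$. Given $\theta\in(0,1]$, choose $z\in B_H$ with $\alpha(z)\le\theta/4$. Considering the cases $s\le\theta$ and $s\ge\theta$ separately, we find $F(z,\theta^3)\le-\theta^2/2$. For any fixed $\mu$, the dual objective is thus at most $-\theta^2/2+\mu\theta^3$, which is negative for small $\theta$. Strong duality fails at $p=0$, contrary to (iii). □

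The three conclusions are distinct in familiar spaces. That of Theorem 5.2 holds in $\ell_1$, but that of Theorem 6.1 does not. That of Theorem 4.2 holds in $L^1[0,1]$, but that of Theorem 5.2 does not. All three fail in $C[0,1]$ and in $L^\infty[0,1]$.

We close by showing that $\Omega$ cannot be replaced by $\operatorname{dom}h^*$ in Theorems 4.2 and 6.1.

*Example 6.1.* Let $X=\mathbb R^2$ and $H=\mathbb R$, and take the scalar triple defined by

$$F(z,t):=\sup_{s>0}\{sz+s-s\ln s-t/s\}.$$

Then $F(z,0)=e^z$. The primal problem in (2.3) has a solution exactly when $q>0$, and its value is then $q-q\ln q$. Taking $s=q$ shows that $\mu=1/q$ solves the dual problem with the same value. So total duality holds.

For $q=0$ the primal value is $0$. However, $s-s\ln s\le1$ gives $F(z,1)\le1-2\sqrt{|z|}$ for $z<0$, so the dual value is $-\infty$.
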